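\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_{+}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hu}{\mathcal{H}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf On the Shortest Estimation Window of Intelligent Controllers Applied to Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \textit{intelligent controller} estimates the unknown term of an ultra-local model from data on a window of length $\tau$. We determine which window lengths allow stabilization when the linear time-invariant estimator is chosen freely. For a strictly proper plant with $m$ inputs and $m$ outputs, and for given gains satisfying a nondegeneracy assumption, the answer is a threshold $\tau^\star$. It is the infimum of the $\tau$ for which a Hurwitz polynomial interpolates $e^{m\tau s/2}g(s)$ at finitely many explicit nodes, where $g$ is the ideal closed-loop polynomial. Below $\tau^\star$, no well-posed estimator gives asymptotic stability. Above it, a smooth one gives exponential stability. The threshold is finite exactly when a sign condition holds. We exhibit scalar plants for which it is infinite, or bounded away from zero, for all gains with a stable target equation. For $m\geq2$ and no zero at the origin, it vanishes for suitable proportional gains. Finally, we construct one plant-independent sequence of estimators with which the intelligent proportional controller eventually stabilizes every scalar minimum-phase plant with the right control direction, whatever its relative degree.
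\end{abstract}

\section{Introduction}

Model-free control (MFC) in the sense of Fliess and Join \cite{FJ} describes a plant by the \textit{ultra-local form} $y^{(\nu)}=F+\alpha u$. The term $F$ is estimated on a short time window and cancelled. A linear feedback is then meant to impose a stable target equation, which is $\dot y=-Ky$ for the intelligent proportional (iP) controller. The method relies on two expectations: a low order $\nu$ is enough, and a short window makes the loop follow its target.

Rigorous results concern particular estimators. Belhadjoudja, Maghenem and Witrant \cite{BMW} study the one built from the exact derivative and a delayed input. They show that it never gives exponential stability when the relative degree exceeds one, and they leave open the effect of approximating $\dot y$ and the case of higher-order controllers. In \cite{B26}, exact stability conditions are found for the backward difference and a sampled first-order plant. In \cite{Landau}, the usual implementations are identified with PI controllers parametrized through a disturbance observer. For rational disturbance observers of fixed shape and large bandwidth, the roles of the zeros and of the relative degree are described in \cite{SJ,JJS}. When one of these loops is unstable, such results do not tell whether another estimator on the same window would have succeeded.

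A similar question arises for delayed output feedback. Stabilizability by a stable controller, with unlimited memory, is decided by the parity interlacing property \cite{YBL,Vid}. For controllers made of finitely many delays, necessary conditions are given in \cite{KNMM}, and sufficient ones, which cover minimum-phase plants, in \cite{RSW}. We know of no earlier work that determines the required memory length for a general plant, in either setting.

In this paper, we determine this length. The result covers square plants and controllers of any order, under a nondegeneracy assumption. The lower bound holds for all well-posed estimators given by a finite measure, including that of \cite{BMW}, finite differences, and the algebraic estimator of \cite{FJ}. The matching upper bound is obtained with smooth kernels. The proof shows that a window of length $\tau$ allows the characteristic function to differ from a Hurwitz polynomial, in the limit, by a factor $e^{-\tau s/2}$ per channel and by nothing more.

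It follows that some second-order plants can be stabilized by an iP controller, but only with a long window, whatever $\alpha$ and $K>0$. Others admit no stabilizing intelligent controller with a stable target, of any order. On the positive side, the relative-degree obstruction of \cite{BMW} is due to the estimator. For scalar minimum-phase plants, we remove it with estimators that use neither $\dot y$ nor a model.

Section \ref{sec:pb} formulates the problem and Section \ref{sec:pre} collects the tools. The results are stated and proved in Section \ref{sec:main}, and applied to three plants in Section \ref{sec:ex}.

\textbf{Notation.} We let $\Cp:=\{s\in\mathbb{C}:\re s\geq0\}$. A function is \textit{stable} if it has no zero in $\Cp$. A \textit{Hurwitz polynomial} is a stable real polynomial with positive leading coefficient; positive constants are included. Equivalently, it is a positive constant times a product of factors $1+bs+as^2$ with $b>0$ and $a\geq0$. An entire function is \textit{real} if it is real on $\R$. Limits of entire functions are locally uniform. We denote convolution by $*$ and the matrix units by $E_{ij}$.

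\section{Problem Statement}\label{sec:pb}

Let $G=ND^{-1}$ be a strictly proper $m\times m$ transfer matrix, where $N$ and $D$ are right coprime real polynomial matrices and $\det D$ is monic. The plant is
\begin{equation}\label{plant}
u=D(d/dt)\xi,\qquad y=N(d/dt)\xi .
\end{equation}
Let $\alpha\in\R^{m\times m}$ be invertible, and let $p(s)=s^\nu+k(s)$ be a real polynomial with $\nu\geq1$ and $\deg k<\nu$. The intelligent controller with target $p(d/dt)y=0$ is
\begin{align}
\alpha u&=-\hat F-k(d/dt)y,\label{law}\\
\hat F&=(1-\theta)y^{(\nu)}+q*\big(\theta y^{(\nu)}-\alpha u\big).\label{est}
\end{align}
Here $\theta\in\{0,1\}$, and the \textit{kernel} $q$ is an $m\times m$ matrix of finite real measures on the \textit{window} $[0,\tau]$, with total mass $I$. The iP controller has $p=s+K$. The estimator of \cite{BMW} corresponds to $\theta=0$ and $q=\delta_\tau$.

\begin{remark}
The form \eqref{est} with $\theta=1$ is forced by exactness. Suppose that $\hat F=q_1*y-q*\alpha u$, with $q_1$ a distribution on $[0,\tau]$, returns $F=y^{(\nu)}-\alpha u$ for all smooth $(u,y)$ that make $F$ constant. Taking $F=0$ and $y$ arbitrary gives $q_1=q^{(\nu)}$. Taking $F\neq0$ then gives total mass $I$. For instance, $q=1/\tau$ is the backward difference, and $q(t)=6t(\tau-t)/\tau^3$ is the algebraic estimator of \cite{FJ}. If $\theta=1$ and $q\in C_c^\infty(0,\tau)$, the estimator needs no derivative of $y$.
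\end{remark}

Let $Q$ be the Laplace transform of $q$. The characteristic matrix of \eqref{plant}--\eqref{est} is
\begin{equation}\label{X}
X:=A+QB,
\end{equation}
where
\begin{equation}\label{AB}
A:=\alpha D+(p-\theta s^\nu)N,\qquad B:=\theta s^\nu N-\alpha D .
\end{equation}
We study \eqref{X} for arbitrary real polynomial $m\times m$ matrices $A$ and $B$, under the constraint
\begin{equation}\label{mass}
Q(s)=I+O(s^\iota)\quad\text{as } s\to0 ,
\end{equation}
where $\iota\geq0$ is an integer. Intelligent controllers have $\iota=1$. An integral term in $k$ is covered by multiplying $A$ and $B$ by $s$. The delayed output feedback $u=-q*y$ corresponds to $(A,B,\iota)=(D,N,0)$.

\begin{definition}
A kernel on $[0,\tau]$ is \textit{admissible} if it satisfies \eqref{mass} and the well-posedness condition
\begin{equation}\label{wp}
\lim_{x\to+\infty}\det X(x)/\det A(x)=1 .
\end{equation}
It is \textit{stabilizing} if, in addition, $\det X$ is stable. It is \textit{smooth} if its entries belong to $C_c^\infty(0,\tau)$.
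\end{definition}

Condition \eqref{wp} says that the estimator creates no algebraic loop. Provided that $\det A\not\equiv0$, it holds for smooth kernels and for pure delays. It also holds whenever $q$ has no atom at $0$ and $BA^{-1}$ is proper. The latter is always true for the iP controller with $\theta=1$.

A zero $z\in\Cp$ of $\det X$ gives a solution $\xi=e^{zt}v$ for which $(u,y)$ does not tend to zero. Thus, asymptotic stability requires $\det X$ to be stable. Conversely, let $q$ be smooth and stabilizing. Applying the adjugate of $X$ shows that, for $t>m\tau$, the components of $\xi$ and their derivatives solve the scalar retarded equation with characteristic function $(s+1)\det X$. The loop is then exponentially stable \cite[Ch.~7]{HVL}.

We set
\begin{equation*}
P:=A+B,\qquad M:=s^\iota B .
\end{equation*}
For \eqref{AB}, $P=pN$ is the characteristic matrix of the ideal loop, in which $\hat F=F$.

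\begin{assumption}\label{ass}
The polynomials $\det A$ and $\det B$ are nonzero, and $P$ and $M$ are right coprime.
\end{assumption}

For \eqref{AB} with $p$ Hurwitz, coprimeness holds if $\det N(0)\neq0$ and $\det B$ has no root in common with $p$. The first condition is necessary for stability, since $X(0)=p(0)N(0)$.

Let $\ell$ be the leading coefficient of $\det A$. Our answer involves two scalar polynomials:
\begin{equation}\label{gmu}
g:=\frac{\det P}{\ell},\qquad \mu:=\gcd_{i,j}M_{ij}\ \ \text{(monic)}.
\end{equation}
The roots of $\mu$ are called the \textit{nodes}. For a scalar plant and $\theta=1$, they are $0$ and the points where $G(s)$ equals the ultra-local model $\alpha/s^\nu$. For $\theta=0$, they are $0$ and the poles of the plant. By coprimeness, $g$ vanishes at no node.

\section{Preliminaries}\label{sec:pre}

\subsection{Reduction Modulo a Polynomial}

Let $\Delta\neq0$ be a real polynomial. We write $f_1\equiv f_2 \pmod\Delta$ if $(f_1-f_2)/\Delta$ is entire, that is, if $f_1$ interpolates $f_2$ at the roots of $\Delta$, with multiplicities. A real entire function thus has a class in the finite-dimensional algebra $\Rg_\Delta:=\R[s]/(\Delta)$, on which we fix a norm. Taking classes is a continuous ring homomorphism. The class of $f$ is a unit if and only if $f$ vanishes at no root of $\Delta$.

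The algebra $\Rg_\Delta$ is a finite product of local rings, in each of which the ideals form a chain. By Gaussian elimination in each factor, every matrix of determinant one over $\Rg_\Delta$ is a product of elementary matrices $I+cE_{ij}$ with $i\neq j$. The next lemma is a version of the reduction to determinants used for strong stabilization in \cite{Vid}.

\begin{lemma}\label{lem:alg}
Let Assumption \ref{ass} hold and let $\mu$ divide $\Delta$. If $f$ is real entire and $f\equiv\det P\pmod\mu$, then there is a real polynomial matrix $Y$ such that $\det(P+YM)\equiv f\pmod\Delta$.
\end{lemma}

\begin{proof}
It suffices to work in one local factor of $\Rg_\Delta$. Over its residue field, $M$ is injective on $\ker P$, by coprimeness. Choose $Y_0$ with values in a complement of the range of $P$, mapping $M\ker P$ isomorphically onto that complement. Then $P_0:=P+Y_0M$ is invertible over the residue field, hence over the ring. Moreover, $\det P_0\equiv\det P\pmod\mu$.

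The entries of $Z:=MP_0^{-1}$ generate the ideal $(\mu)$. Since the ideals form a chain, a single entry $Z_{ij}$ generates it. As $c$ varies,
\begin{equation*}
\det(P_0+cE_{ji}M)=(1+cZ_{ij})\det P_0
\end{equation*}
therefore takes every value in $\det P+(\mu)$.
\end{proof}

\subsection{Smooth Kernels}

Let $\W_\tau$ be the space of Laplace transforms of real functions in $C_c^\infty(0,\tau)$. It is invariant under multiplication by real polynomials, and $\W_\tau\W_\eta\subset\W_{\tau+\eta}$. Its elements decay on $\Cp$ faster than any power of $|s|$. Let $\U_\tau$ be the set of stable functions in $1+\W_\tau$, so that $\U_\tau\U_\eta\subset\U_{\tau+\eta}$.

We fix the transform $\Phi\in\W_1$ of a probability density. Then $\Phi(0)=1$ and $|\Phi|\leq1$ on $\Cp$.

\begin{lemma}\label{lem:W}
Let $\Delta$ be a real polynomial of degree $d\geq1$.
\begin{itemize}
\item[(a)] If $\Psi\in\W_\tau$ and $\Psi/\Delta$ is entire, then $\Psi/\Delta\in\W_\tau$.
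\item[(b)] There is $C$ such that, for all small $\eta>0$, each $c\in\Rg_\Delta$ is the class of some $\Psi\in\W_\eta$, linear in $c$, with $|\Psi|\leq C\eta^{1-d}\|c\|$ on $\Cp$.
\end{itemize}
In particular, for every $\eta>0$, the classes of the elements of $\U_\eta$ cover a neighborhood of $1$ in $\Rg_\Delta$.
\end{lemma}

\begin{proof}
(a) Let $\Psi$ be the transform of $\psi$ and let $\Psi(z)=0$. Then $\Psi/(s-z)$ is the transform of $\int_0^te^{z(t-\sigma)}\psi(\sigma)d\sigma$, which vanishes outside the convex hull of the support of $\psi$. Repeat this for each root of $\Delta$.

(b) The class of $\Phi(\eta s)$ tends to $1$ as $\eta\to0$. Take $\Psi(s):=\Phi(\eta s)\rho(s)$, where $\rho$ is the polynomial of degree less than $d$ in the class $c/\Phi(\eta s)$. The bound follows from $\sup_{\Cp}|s^j\Phi(\eta s)|=O(\eta^{-j})$.
\end{proof}

\subsection{Stable Entire Functions}

The following fact belongs to the classical theory of the Hermite--Biehler and P\'olya classes \cite{Levin,dB}. We give the argument in order to identify the factor $1/2$.

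\begin{lemma}\label{lem:polya}
Let $f$ be real, entire and stable. Suppose that $\liminf_{x\to+\infty}f(x)>0$ and that, for some $T\geq0$,
\begin{equation}\label{growth}
|f(s)|\leq C(1+|s|)^n\max\{1,e^{-T\re s}\}\quad\forall s\in\mathbb{C}.
\end{equation}
Then $e^{Ts/2}f$ is a limit of Hurwitz polynomials.
\end{lemma}

\begin{proof}
Let $-\lambda_j$ be the zeros of $f$, so that $\re\lambda_j>0$. The function $e^{-Ts}f(-s)/(1+s)^n$ is bounded on $\Cp$. Its zeros therefore satisfy the Blaschke condition $\sum_j\re(1/\lambda_j)<\infty$. Hadamard's theorem, with conjugate zeros grouped, gives
\begin{equation*}
f(s)=f(0)e^{\kappa s}\Pi(s),\qquad \Pi(s):=\prod_j(1+s/\lambda_j),
\end{equation*}
with $\kappa\in\R$ and $f(0)>0$. The quotient $\mathcal B(s):=\Pi(-s)/\Pi(s)$ is a Blaschke product of the right half-plane. Such a product has mean type zero, that is, $\limsup_{x\to+\infty}x^{-1}\log|\mathcal B(x)|=0$; see \cite[Ch.~1]{dB}. On the other hand, for large $x$,
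\begin{equation*}
|\mathcal B(x)|=e^{2\kappa x}|f(-x)|/f(x)\leq C'x^ne^{(2\kappa+T)x}.
\end{equation*}
Hence $b:=\kappa+T/2\geq0$. To conclude, truncate $\Pi$ and approximate $e^{bs}$ by $(1+bs/j)^j$.
\end{proof}

\section{Main Results}\label{sec:main}

We first prove a converse to Lemma \ref{lem:polya}, in which the undelayed part of the characteristic function is prescribed. We then derive the shortest window, show how to evaluate it, and turn to estimators that do not depend on the plant.

\subsection{From Hurwitz Polynomials to Finite Windows}

\begin{lemma}\label{lem:approx}
Let $a$ be a monic real polynomial, let $h$ be Hurwitz, and let $T\geq0$ and $\eta>0$. Then $e^{-Ts/2}h$ is a limit of stable functions in $a+\W_{T+\eta}$.
\end{lemma}

\begin{proof}
Suppose first that $a=1$. The closures of the sets $\U_\tau$ satisfy $\overline\U_\tau\overline\U_{\tau'}\subset\overline\U_{\tau+\tau'}$. For $|c|<1$ and $t\geq0$, the function $1+ce^{-ts}\Phi(\delta s)$ is stable. Letting $\delta\to0$ and taking closures in $c$, we obtain, for $0\leq t<\tau$ and $|c|\leq1$,
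\begin{align*}
1+ce^{-ts}&\in\overline\U_\tau&&(c\in\R),\\
(1+ce^{-ts})(1+\bar ce^{-ts})&\in\overline\U_{2\tau}&&(c\in\mathbb{C}).
\end{align*}
Taking $t=0$ and forming products, we see that every positive constant belongs to every $\overline\U_\tau$. Next, for $\re\lambda>0$,
\begin{equation*}
t^{-1}\big(1-e^{-t\lambda}e^{-ts}\big)\to s+\lambda\quad\text{as }t\to0 .
\end{equation*}
Hence every Hurwitz polynomial belongs to every $\overline\U_\tau$. Finally,
\begin{equation*}
\Big(\frac{1+e^{-Ts/n}}{2}\Big)^n=e^{-Ts/2}\cosh^n\Big(\frac{Ts}{2n}\Big)\to e^{-Ts/2},
\end{equation*}
and the left-hand side belongs to $\overline\U_\tau$ for every $\tau>T$. This proves the case $a=1$.

Now let $n:=\deg a\geq1$. The function $\sigma+\Phi(\sigma)$ is stable. Indeed, a zero in $\Cp$ would satisfy $|\sigma|\leq1$, and there $\re\Phi(\sigma)>0$. Consequently, $|\sigma+\Phi(\sigma)|\geq c_0(1+|\sigma|)$ on $\Cp$ for some $c_0>0$. For $0<t<1$, set
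\begin{equation*}
f_t(s):=\big(ts+\Phi(ts)\big)^n+t^n\big(a(s)-s^n\big).
\end{equation*}
The second term is bounded by $Ct(1+|ts|)^{n-1}$, so $f_t$ is stable for small $t$. Moreover, $t^{-n}f_t\in a+\W_{nt}$, and $f_t\to1$ as $t\to0$.

Fix a small $t<\eta/(2n)$. By the first case, $t^ne^{-Ts/2}h$ is a limit of functions $w\in\U_{T+\eta/2}$. The products $t^{-n}f_tw$ are stable, belong to $a+\W_{T+\eta}$, and tend to $f_te^{-Ts/2}h$. Letting $t\to0$ ends the proof.
\end{proof}

Let $\Hu\subset\Rg_\mu$ be the set of classes of Hurwitz polynomials. Both $\Hu$ and its closure $\overline\Hu$ are closed under multiplication. We identify functions with their classes when no confusion can arise. By Lemma \ref{lem:polya},
\begin{equation}\label{UH}
e^{\eta s/2}w\in\overline\Hu\qquad\forall w\in\U_\eta .
\end{equation}

\begin{lemma}\label{lem:int}
If $f\in\overline\Hu$ is a unit and $\eta>0$, then $e^{\eta s}f\in\Hu$.
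\end{lemma}

\begin{proof}
We may assume that $d:=\deg\mu\geq1$. By \eqref{UH} and Lemma \ref{lem:W}, $\overline\Hu$ contains a neighborhood of $e^{\eta s}$. It therefore contains a neighborhood of $f_1:=e^{\eta s}f$.

The polynomial $h_t:=(1+ts)^d$, $t>0$, is an interior point of $\Hu$, since it remains Hurwitz under small perturbations of degree less than $d$. For small $t$, it is a unit and $f_1/h_t\in\overline\Hu$. Choose $h\in\Hu$ so close to $f_1/h_t$ that $h$ is a unit and $f_1/h\in\Hu$. Then $f_1=h\cdot(f_1/h)\in\Hu$.
\end{proof}

\subsection{The Shortest Stabilizing Window}

With $g$ and $\mu$ as in \eqref{gmu} and $\inf\emptyset=\infty$, define
\begin{equation}\label{taustar}
\begin{aligned}
\tau^\star:=\inf\big\{\tau\geq0:\ &h\equiv e^{m\tau s/2}g\!\!\pmod\mu\\
&\text{for some Hurwitz } h\big\}.
\end{aligned}
\end{equation}
Since $g$ is a unit of $\Rg_\mu$, Lemma \ref{lem:int} shows that, for $\tau\geq0$,
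\begin{equation}\label{closed}
e^{m\tau s/2}g\in\overline\Hu\quad\Longleftrightarrow\quad\tau\geq\tau^\star .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold.
\begin{itemize}
\item[(i)] If $\tau<\tau^\star$, no admissible kernel on $[0,\tau]$ is stabilizing. Thus, none gives asymptotic stability.
\item[(ii)] If $\tau>\tau^\star$, some smooth kernel on $[0,\tau]$ is stabilizing. It gives exponential stability.
\item[(iii)] $\tau^\star<\infty$ if and only if $g(z)>0$ at every node $z\in[0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $q$ be a stabilizing kernel on $[0,\tau]$, and let $f:=\det X/\ell$. The entries of $X-P=(Q-I)B$ are entire multiples of $\mu$, so $f\equiv g\pmod\mu$. The function $f$ satisfies \eqref{growth} with $T=m\tau$, and $\liminf_{x\to+\infty}f(x)>0$ by \eqref{wp}. Lemma \ref{lem:polya} gives $e^{m\tau s/2}g\in\overline\Hu$. Hence $\tau\geq\tau^\star$ by \eqref{closed}.

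(ii) Choose $\tau_0\in[0,\tau)$ and a Hurwitz $h$ with $h\equiv e^{m\tau_0s/2}g\pmod\mu$. Let $\eta:=(\tau-\tau_0)/3$, and let $\Delta:=s^\iota\det B$, which is a multiple of $\mu$. We first build a matrix with the right determinant. We then correct it, without changing the determinant, so that it takes the form \eqref{X}.

\textit{Step 1.} Write $A=U\operatorname{diag}(a_1,\dots,a_m)V$ in Smith form, with $a_i$ monic and $\det U\det V=\ell$. Let $\tilde h$ be a Hurwitz polynomial close to $h$ that has no root in common with $\Delta$. By Lemma \ref{lem:approx}, there are stable functions $f_i\in a_i+\W_{\tau_0+\eta}$ such that $f_1$ is close to $e^{-\tau_0s/2}\tilde h$ and $f_2,\dots,f_m$ are close to $e^{-\tau_0s/2}$. We can thus arrange that $f:=f_1\cdots f_m$ vanishes at no root of $\Delta$, and that the class $c:=g/f-1\in\Rg_\mu$ is as small as we wish.

By Lemma \ref{lem:W}(b), $c$ is the class of some $\Psi\in\W_\eta$ that depends linearly on $c$ (take $\Psi=0$ if $\mu=1$). For small $c$, the function $1+\Psi$ is stable and vanishes at no root of $\Delta$. Set
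\begin{equation*}
X_0:=U\operatorname{diag}\big((1+\Psi)f_1,f_2,\dots,f_m\big)V .
\end{equation*}
The entries of $X_0-A$ lie in $\W_{\tau_0+2\eta}$. The function $\det X_0$ is stable, is a unit modulo $\Delta$, and is congruent to $\det P$ modulo $\mu$.

\textit{Step 2.} Lemma \ref{lem:alg} gives $Y$ with $\det(P+YM)\equiv\det X_0\pmod\Delta$. Over $\Rg_\Delta$, the matrix $(P+YM)X_0^{-1}$ has determinant one. It is therefore a product of some number $n$ of elementary matrices. Using Lemma \ref{lem:W}(b), replace the off-diagonal entry of each of them by an element of $\W_{\eta/n}$ in the same class. The resulting product $E$, which is $I$ if $n=0$, has determinant one, and the entries of $E-I$ lie in $\W_\eta$.

Set $X:=EX_0$. Then $\det X$ is stable, the entries of $X-A$ lie in $\W_\tau$, and
\begin{equation*}
X\equiv P+YM\pmod\Delta .
\end{equation*}

\textit{Step 3.} Since $\Delta I=\operatorname{adj}(B)M$, there is an entire matrix $Z$ with $X=P+ZM$. The entire matrix $Q:=I+s^\iota Z$ satisfies \eqref{mass} and $X=A+QB$. Finally,
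\begin{equation*}
Q=(X-A)\operatorname{adj}(B)/\det B ,
\end{equation*}
so the entries of $Q$ lie in $\W_\tau$ by Lemma \ref{lem:W}(a). Thus $Q$ is the transform of a smooth stabilizing kernel.

(iii) The condition is necessary because Hurwitz polynomials are positive on $[0,\infty)$. Suppose that it holds. By placing simple roots on the negative axis, away from the nodes, we find a Hurwitz $h$ that vanishes at no node and has the sign of $g$ at every real node.

Choose branches of $\log(g/h)$ near the nodes, symmetric under conjugation. They define $v\in\Rg_\mu$ with $g=h\exp(v)$. For large $n$, $\exp(v/n)$ is the class of some $w\in\U_1$, by Lemma \ref{lem:W}. Then $e^{ns/2}g=h\,(e^{s/2}w)^n\in\overline\Hu$ by \eqref{UH}. Hence $\tau^\star\leq n/m$.
\end{proof}

\begin{remark}
For the feedback $u=-q*y$ with $\det N\not\equiv0$, the nodes are the blocking zeros of $G$, and $g\equiv\det D\pmod\mu$. Item (iii) is then the parity interlacing property of \cite{YBL}. Items (i) and (ii) give the exact infimum of the memory needed for strong stabilization.
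\end{remark}

\subsection{Evaluation of the Threshold}

The degree of $h$ in \eqref{taustar} is not bounded. Nevertheless, $\tau^\star$ is explicit in a number of cases.

\begin{corollary}\label{cor:explicit}
Let Assumption \ref{ass} and the sign condition of Theorem \ref{thm:main}(iii) hold.
\begin{itemize}
\item[(a)] If $g$ or $\mu/s$ is a Hurwitz polynomial, then $\tau^\star=0$.
\item[(b)] If $0\leq z_1<z_2$ are nodes, then
\begin{equation}\label{two}
\tau^\star\geq\max\Big\{0,\ \frac{2}{m(z_2-z_1)}\log\frac{g(z_1)}{g(z_2)}\Big\},
\end{equation}
with equality if $\deg\mu=2$.
\item[(c)] Let $\mu=s(s-z_1)(s-z_2)$ with $0<z_1<z_2$. Set $\varrho:=z_2/z_1$ and $x_i:=e^{m\tau z_i/2}g(z_i)/g(0)$. Then $\tau^\star$ is the least $\tau\geq0$ such that
\begin{equation}\label{three}
x_1\geq1,\qquad 1+\varrho(x_1-1)\leq x_2\leq x_1^{\varrho^2}.
\end{equation}
\item[(d)] If $\mu=s(s-z)(s-\bar z)$ with $\pi/4<\arg z<\pi/2$, then $\tau^\star=0$.
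\end{itemize}
\end{corollary}

\begin{proof}
We use \eqref{closed}, and the fact that $1+bs$ and $e^{bs+as^2}$ belong to $\overline\Hu$ for $a,b\geq0$.

(a) The first case is immediate. In the second, let $\rho$ be the remainder of $g$ modulo $\mu$. As $L\to+\infty$, the roots of $\rho+L\mu$ tend to those of $\mu$. The root near zero is asymptotic to $-g(0)/(L\mu'(0))<0$. Hence $\rho+L\mu$ is Hurwitz for large $L$.

(b) Hurwitz polynomials are nondecreasing on $[0,\infty)$. Conversely, the functions $ce^{bs}$ with $c>0$ and $b\geq0$ take any nondecreasing pair of positive values at $z_1,z_2$.

(c) Hurwitz polynomials are nondecreasing and convex on $[0,\infty)$, which gives the first two inequalities. The third holds factor by factor, since Bernoulli's inequality yields
\begin{equation*}
(1+bz_1+az_1^2)^{\varrho^2}\geq1+bz_2+az_2^2 .
\end{equation*}
Conversely, consider the functions $(1+bs)e^{as^2}$, with $a,b\geq0$, that equal $x_1$ at $z_1$. They form a continuous path. Their value at $z_2$ goes from $1+\varrho(x_1-1)$, for $a=0$, to $x_1^{\varrho^2}$, for $b=0$.

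(d) The cone $\{bz+az^2:a,b\geq0\}$ contains the positive imaginary axis in its interior. Hence $e^{bz+az^2}$ takes every nonzero complex value, including $g(z)/g(0)$.
\end{proof}

In particular, let a scalar plant be minimum phase, with $p$ Hurwitz and $N(0)/\ell>0$. Under Assumption \ref{ass}, item (a) gives $\tau^\star=0$, for both values of $\theta$ and any relative degree.

For any number of nodes, a single node in the sector $|\arg z|<\pi/4$ allows $\tau^\star$ to be approximated by finite-dimensional problems. Let $\Hu_n$ be the set of classes of the polynomials $g(0)\prod_{j=1}^{2n}(1+b_js+a_js^2)$ with $a_j,b_j\geq0$.

\begin{theorem}\label{thm:comp}
Let Assumption \ref{ass} hold, and let $\tau^\star<\tau_1<\infty$ and $d:=\deg\mu$. Suppose that $0$ and some $z\neq0$ with $|\arg z|<\pi/4$ are nodes. There is a constant $C$, computable from $(g,\mu,m,\tau_1)$, such that
\begin{equation*}
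t_n:=\inf\big\{\tau\in[0,\tau_1]:\operatorname{dist}(e^{m\tau s/2}g,\Hu_n)\leq C/n\big\}
\end{equation*}
satisfies $t_n\leq\tau^\star\leq t_n+O(n^{-1/(d-1)})$.
\end{theorem}

\begin{proof}
Let $\tau\in(\tau^\star,\tau_1]$. By Lemma \ref{lem:int}, some Hurwitz polynomial $h=g(0)\prod_j(1+b_js+a_js^2)$ is congruent to $e^{m\tau s/2}g$. With $\delta:=\min\{\re z,\re z^2\}>0$, we have $|1+b_jz+a_jz^2|\geq1+\delta(a_j+b_j)$. Hence
\begin{equation*}
\sum_j(a_j+b_j)\leq L:=\frac{e^{m\tau_1\re z/2}|g(z)|}{\delta g(0)} .
\end{equation*}
Order the factors by decreasing $a_j+b_j$, so that $a_j+b_j\leq L/n$ for $j>n$. Let $a$ and $b$ be the sums of the $a_j$ and of the $b_j$ over $j>n$. Replace the factors with $j>n$ by $(1+(bs+as^2)/n)^n$. This gives an element of $\Hu_n$.

Take a disc $|s|\leq R$, with $R\geq1$, that contains the nodes in its interior. We use the inequality
\begin{equation*}
\Big|\prod(1+w_j)-e^{\sum w_j}\Big|\leq e^{\sum|w_j|}\sum|w_j|^2 .
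\end{equation*}
On the disc, both the removed product and its replacement differ from $e^{bs+as^2}$ by at most $e^{LR^2}L^2R^4/n$. The product of the first $n$ factors is bounded by $e^{LR^2}$. Cauchy's estimates now give an explicit $C$ such that the class of $h$ moves by at most $C/n$. Thus $t_n\leq\tau$, and hence $t_n\leq\tau^\star$.

Conversely, let $\tau\in[0,\tau_1]$, and let $h\in\Hu_n\subset\overline\Hu$ be within $2C/n$ of $e^{m\tau s/2}g$. The latter classes form a compact set of units. For large $n$, we thus have $e^{m\tau s/2}g=h(1+c)$ with $\|c\|=O(1/n)$, uniformly in $\tau$. By Lemma \ref{lem:W}(b), $1+c$ is the class of an element of $\U_\eta$ with $\eta=O(n^{-1/(d-1)})$. Then \eqref{UH} and \eqref{closed} give $\tau^\star\leq\tau+\eta/m$.
\end{proof}

\subsection{Multivariable Plants}

With several channels, the gain $\alpha$ can be used to remove all the nonzero nodes.

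\begin{corollary}\label{cor:mimo}
Let $m\geq2$ and $\det N(0)\neq0$, and consider the iP controller with $\theta=1$. For every small enough $K>0$ and almost every diagonal $\alpha$ with $\det\alpha\det N(0)>0$, every window $\tau>0$ carries a smooth stabilizing kernel.
\end{corollary}

\begin{proof}
Take $K>0$ so small that $\det D(-K)\neq0$ and
\begin{equation}\label{Ksmall}
m/K+(\det N)'(0)/\det N(0)>0 .
\end{equation}
Let $H(s):=sG(s)$, so that $B=(H-\alpha)D$. For almost every diagonal $\alpha$, we have $\det B(-K)\neq0$. Since $A=(\alpha+KG)D$, we have $\ell=\det\alpha$, and Assumption \ref{ass} holds.

For almost every diagonal $\alpha$, we also have $H(z)\neq\alpha$ for all $z\in\mathbb{C}$. Indeed, for all values of $\alpha_{11}$ but at most one, the equation $H_{11}(z)=\alpha_{11}$ has finitely many solutions. These exclude finitely many values of $\alpha_{22}$.

Suppose that $B(z)=0$. Then $\alpha D(z)=zN(z)$, so $N(z)$ is invertible by coprimeness. If $z\neq0$, this gives $H(z)=\alpha$, which is excluded. Similarly, $B=O(s^2)$ at the origin would give $H(0)=\alpha$. Therefore $\mu$ is $s$ or $s^2$. Now $g=(s+K)^m\det N/\det\alpha$ satisfies $g(0)>0$, and $g'(0)>0$ by \eqref{Ksmall}. The Hurwitz polynomial $g(0)+g'(0)s$ shows that $\tau^\star=0$.
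\end{proof}

No assumption is made here on the poles, the nonzero zeros or the relative degrees. The kernel is in general a full matrix.

\subsection{Estimators That Do Not Depend on the Plant}

The kernels of Theorem \ref{thm:main} are designed from a model. We now show that no model is needed for the scalar plants on which the target $\dot y=-Ky$ can be recovered. Add an input $v$ to the right-hand side of \eqref{law}. The transfer function from $v$ to $y$ is $N/X$, and its ideal value is $1/(s+K)$. Let $\beta$ be the leading coefficient of $N$.

The construction uses nested time scales. This device appears in \cite{HB} for rational high-gain compensators; see also \cite{ZH} for extended state observers with a known bound on the relative degree.

\begin{theorem}\label{thm:univ}
Consider the iP controller with $m=1$, $\theta=1$ and $K>0$. There are smooth kernels $q_n$ of unit mass on $[0,1/n]$, independent of the plant, with the following property. If $N$ is stable and $\alpha\beta>0$, then $q_n$ is stabilizing for all large $n$, and the characteristic functions $X_n$ satisfy
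\begin{equation}\label{recover}
\sup_{s\in\Cp}\Big|\frac{N(s)}{X_n(s)}-\frac{1}{s+K}\Big|\to0 .
\end{equation}
For any other plant, no sequence of stabilizing kernels satisfies \eqref{recover}.
\end{theorem}

\begin{proof}
We start with the last claim. Property \eqref{recover} fails at any zero of $N$ in $\Cp$. If $N$ is stable, then $X(0)=KN(0)$ has the sign of $\beta$. For a stabilizing kernel, it also has the sign of $\ell=\alpha$, by \eqref{wp}.

Now let $N$ be stable and $\alpha\beta>0$. Write $X=P(1+\Gamma J)$, where $\Gamma:=1-Q$ and
\begin{equation*}
J:=-\frac BP=\frac{\alpha D+KN}{(s+K)N}-1 .
\end{equation*}
Let $\mathcal J_n$ be the set of functions, holomorphic on $\Cp$, such that
\begin{equation*}
|J(s)+1-cs^j|\leq n(1+|s|)^{j-1}\quad\forall s\in\Cp
\end{equation*}
for some $j\in\{0,\dots,n\}$ and $c\in[1/n,n]$. Our $J$ belongs to $\mathcal J_n$ for all large $n$, with $c=\alpha/\beta$ and $j+1$ equal to the relative degree. It therefore suffices to fix $n$ and find one kernel that is stabilizing, with error at most $1/n$ in \eqref{recover}, for all $J\in\mathcal J_n$. The constants below depend only on $n$.

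\textit{Step 1: a rational filter.} For large $\lambda$, define $\omega_0:=\lambda$, $\kappa_0:=\lambda^2$, $\omega_{l+1}:=\lambda\kappa_l$, $\kappa_{l+1}:=\kappa_l\omega_{l+1}$, and
\begin{equation*}
\Gamma_\lambda(s):=\frac{s\prod_{l=1}^n(s+\omega_l)}{(s+\lambda)^n(s+\kappa_n)} .
\end{equation*}
Note that $\kappa_l\geq\lambda\omega_l$. On $\Cp$, $|s+\omega|$ is comparable to $\max\{|s|,\omega\}$ for $\omega>0$. Hence $|\Gamma_\lambda(s)|$ is comparable to $\gamma(|s|)$, where
\begin{equation*}
\gamma(x):=\begin{cases}
x\lambda^{-n-2},&x\leq\lambda,\\
x^{1+l-n}/\kappa_l,&\omega_l\leq x\leq\omega_{l+1},\ 0\leq l<n,\\
\min\{x/\kappa_n,1\},&x\geq\omega_n .
\end{cases}
\end{equation*}
Let $i:=n-j$. For $x\leq\omega_i$, we have $(1+x)^j\gamma(x)=O(1/\lambda)$. If $j\geq1$, the function $x^j\gamma(x)$ equals $x/\kappa_i$ on $[\omega_i,\omega_{i+1}]$ and is nondecreasing afterwards.

We claim that there is $\delta>0$ such that $|1+\Gamma_\lambda J|\geq\delta$ on $\Cp$, for all $J\in\mathcal J_n$ and all large $\lambda$. Otherwise, $\Gamma_\lambda(s)J(s)\to-1$ along a sequence of triples $(\lambda,J,s)$ with $\lambda\to\infty$ and $j$ fixed. Since $|J|\leq C(1+|s|)^j$, the ratio $|s|/\kappa_i$ is bounded away from zero. In particular, $|s|/\omega_i\to\infty$.

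If $j\geq1$, then $J(s)=cs^j(1+o(1))$, so $|s|/\kappa_i$ is also bounded above. Each factor of $\Gamma_\lambda$ is then asymptotic to its dominant term, and
\begin{equation*}
\Gamma_\lambda(s)J(s)=(cs/\kappa_i)(1+o(1)).
\end{equation*}
This cannot tend to $-1$, because $\re s\geq0$. If $j=0$, then
\begin{equation*}
1+\Gamma_\lambda(s)J(s)=\frac{cs+\kappa_n}{s+\kappa_n}+o(1),
\end{equation*}
and the fraction has modulus at least $\min\{c,1\}\geq1/n$. The claim follows.

\textit{Step 2: truncation.} There is $C$ such that, for large $\lambda$, $|J/(1+\Gamma_\lambda J)|\leq\lambda^C$ on $\Cp$. For $|s|\leq\kappa_n$, this follows from the bound on $|J|$. For $|s|\geq\kappa_n$, $|\Gamma_\lambda|$ is bounded below, and the quotient equals $\Gamma_\lambda^{-1}\big(1-(1+\Gamma_\lambda J)^{-1}\big)$.

The function $1-\Gamma_\lambda$ is strictly proper, with poles at $-\lambda$ and $-\kappa_n$. Its impulse response has unit mass and is bounded by $\lambda^{C'}e^{-\lambda t/2}$. For large $\lambda$, it is therefore within $e^{-\lambda/(4n)}$, in $L^1$, of some $q\in C_c^\infty(0,1/n)$ of unit mass. For this kernel,
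\begin{equation*}
1+\Gamma J=(1+\Gamma_\lambda J)\big(1+O(\lambda^Ce^{-\lambda/(4n)})\big)
\end{equation*}
on $\Cp$. Hence $|1+\Gamma J|\geq\delta/2$ for large $\lambda$, and $q$ is stabilizing. Moreover, $1+\Gamma J\to1$ as $\lambda\to\infty$, uniformly on bounded subsets of $\Cp$ and in $J\in\mathcal J_n$. Since
\begin{equation*}
\frac NX-\frac1{s+K}=\frac1{s+K}\Big(\frac1{1+\Gamma J}-1\Big),
\end{equation*}
the error tends to zero uniformly on $\Cp$. We take $q_n:=q$ with $\lambda$ large enough.
\end{proof}

\begin{remark}
Shrinking one fixed kernel cannot achieve this when the relative degree $j+1$ is at least three; compare \cite{JJS}. Let $\Gamma(\sigma)=c_1\sigma^l+O(\sigma^{l+1})$ with $l\geq1$ and $c_1\neq0$, and put $s=\tau^{-l/(j+l)}w$. As $\tau\to0$, $1+\Gamma(\tau s)J(s)$ tends to $1+cc_1w^{j+l}$, locally uniformly for $w\neq0$. Since $j+l\geq3$, the limit has a zero with $\re w>0$. The loop is thus unstable for all small $\tau$.
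\end{remark}

\section{Examples}\label{sec:ex}

The three plants below are scalar and of order two. In the first two examples, we use the iP controller with $\theta=1$ and $K>0$.

\begin{example}
Consider the integrating process with inverse response
\begin{equation*}
G(s)=\frac{\zeta-s}{s(s+\lambda)},\qquad \zeta,\lambda>0 .
\end{equation*}
Take $\alpha=\zeta/\lambda$, for which the ultra-local model matches the plant at low frequency. Then $B=-(1+\alpha)s^2$ and $\mu=s^3$. The set $\overline\Hu$ consists of the classes $c_0+c_1s+c_2s^2$ with all $c_i\geq0$.

Here $g/g(0)=(1+s/K)(1-s/\zeta)$. Put $x:=\tau/2+1/K-1/\zeta$. The condition $e^{\tau s/2}g\in\overline\Hu$ reads $x\geq0$ and $x^2\geq K^{-2}+\zeta^{-2}$. Therefore
\begin{equation*}
\tau^\star=2\left(\frac1\zeta-\frac1K+\sqrt{\frac1{\zeta^2}+\frac1{K^2}}\right).
\end{equation*}
The threshold increases from $2/\zeta$ to $4/\zeta$ as $K$ ranges over $(0,\infty)$.
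\end{example}

\begin{example}
A positive threshold cannot always be removed by tuning. Let
\begin{equation*}
G(s)=\frac{\zeta-s}{(s-1)(s-2)},\qquad\zeta>2 .
\end{equation*}
Since $X(0)=K\zeta>0$, stability requires $\alpha>0$. Then $B=s(\zeta-s)-\alpha(s-1)(s-2)$ has roots $z_1\in(0,1)$ and $z_2\in(2,\zeta)$. The polynomial $g=(s+K)(\zeta-s)/\alpha$ is positive at the three nodes. Hence $\tau^\star$ is finite for all $\alpha,K>0$, and is given by \eqref{three}.

Computing $B(0)/B(\zeta)$ in two ways, we find
\begin{equation*}
\frac{z_1z_2}{(\zeta-z_1)(\zeta-z_2)}=\frac{2}{(\zeta-1)(\zeta-2)} .
\end{equation*}
It follows that
\begin{align*}
\frac{g(z_1)}{g(z_2)}\geq\frac{z_1(\zeta-z_1)}{z_2(\zeta-z_2)}
&=\frac{2(\zeta-z_1)^2}{z_2^2(\zeta-1)(\zeta-2)}\\
&\geq\frac{2(\zeta-1)}{\zeta^2(\zeta-2)} .
\end{align*}
By \eqref{two}, for all $\alpha,K>0$,
\begin{equation*}
\tau^\star\geq\frac2\zeta\log\frac{2(\zeta-1)}{\zeta^2(\zeta-2)} .
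\end{equation*}
For $\zeta=2.1$, the plant is stabilizable with long windows, but with no window shorter than $1.5$. The bound tends to infinity as $\zeta\to2$.
\end{example}

\begin{example}
Let
\begin{equation*}
G(s)=\frac{s-1}{(s-2)(s+1)},
\end{equation*}
and take any $\alpha\neq0$, any $\theta\in\{0,1\}$, and any Hurwitz $p$. Suppose that some kernel, on some window, is stabilizing. Since $X(0)=-p(0)<0$, the function $X$ is negative on $[0,\infty)$, so $\ell<0$. The polynomial $p-\theta s^\nu$ has positive coefficients, so \eqref{AB} forces $\alpha<0$.

Then $B(1)=2\alpha<0\leq\theta2^\nu=B(2)$, and there is a node $z\in(1,2]$. At this node, $X(z)=p(z)(z-1)>0$, a contradiction. Thus, no admissible intelligent controller with a stable target stabilizes this controllable and observable plant.
\end{example}

\section{Conclusion}

Under a nondegeneracy assumption, we determined the infimum of the estimation windows with which an intelligent controller with given gains can stabilize a square linear plant. It is given by a Hurwitz interpolation problem at finitely many nodes. For scalar plants, a sign condition or a positive minimal window can defeat every admissible estimator. Relative degree alone cannot: one sequence of estimators recovers the target of the iP controller for all minimum-phase plants with the right control direction.

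Three questions remain. We did not decide the endpoint $\tau=\tau^\star$. The error bound of Theorem \ref{thm:comp} requires a node in a sector. Finally, our kernels may change sign and have large derivatives, so the shortest window under a bound on noise amplification is still to be found.

\end{document}
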